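\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}\newcommand{\F}{\mathbf{F}}\newcommand{\G}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}\newcommand{\M}{\mathbf{M}}\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Sm}{\mathbf{S}}\newcommand{\T}{\mathbf{T}}\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cb}{\mathbf{c}}\newcommand{\jb}{\mathbf{j}}\newcommand{\pb}{\mathbf{p}}
\newcommand{\vb}{\mathbf{v}}\newcommand{\xb}{\mathbf{x}}\newcommand{\yb}{\mathbf{y}}
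\newcommand{\zb}{\mathbf{z}}
\newcommand{\Xe}{\boldsymbol{\mathcal{X}}}
\newcommand{\Rb}{\mathbb{R}}\newcommand{\Eb}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\CS}{\textsc{CountSketch}}\newcommand{\TS}{\textsc{TensorSketch}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Error Bound for Matrix and Tensor\\
Interpolative Decomposition Using CountSketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bound of Malik and Becker (Adv.\ Comput.\
Math.~46, 2020) for the interpolative decomposition computed from a \CS{} of a
matrix. The existing proof approximately reconstructs the matrix from its sketch.
We avoid this step by comparing the errors on the matrix and on the sketch
directly. The hypotheses and the failure probability are unchanged, and the bound
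is slightly smaller. A second, equally short argument removes the dependence on
the number of rows. Both arguments carry over to tensors, where the second removes
a factor that is exponential in the order of the tensor.
\end{abstract}

\section{Introduction}

An interpolative decomposition (ID) approximates a matrix by linear combinations
of a few of its own columns. When the matrix is large, one can compute the ID of a
random sketch instead, and reuse the column indices and coefficients for the
original matrix \citep{woolfe2008,martinsson2011}. \citet{malik2020} proved an
error bound for this method when the sketch is a \CS{}, and extended it to the
tensor ID problem of \citet{biagioni2015}. Their proof for matrices adapts that of
\citet{woolfe2008}. Beyond the standard properties of the deterministic ID, it
uses five lemmas and four quoted facts. This paper contains the following:
\begin{itemize}
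\item We prove their main theorem, including its explicit constants, from one
second moment computation and two norm inequalities (Section~\ref{sec:proof-1}).
\item We give a second proof, based on a comparison of two Gram matrices, which
yields a bound that does not grow with the number of rows.
\item We extend both arguments to tensor ID.
\item We derive the properties of the deterministic ID from the stopping rule of
the pivoting algorithm. The paper therefore relies on nothing beyond textbook
linear algebra and probability.
\end{itemize}

\subsection{Notation}

We follow the notation of \citet{malik2020}. We write $[m]=\{1,\ldots,m\}$, and
$\A_{:\jb}$ for the columns of $\A$ with indices in $\jb$. The singular values of
$\A$ are $\sigma_1(\A)\ge\sigma_2(\A)\ge\cdots$. The Euclidean and spectral norms
are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_\Fro$, and $\preceq$ is the
positive semidefinite order. The volume of the columns of $\F$ is
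$\vol(\F)=\det(\F^\top\F)^{1/2}$. Throughout, $R$ is the number of columns of the
input, $K<R$ is the target rank, and
\[
\rho=\sqrt{4K(R-K)+1}\le 2\sqrt{KR}.
\]

\subsection{Interpolative Decomposition}

\subsubsection{Matrix Interpolative Decomposition}

Let $\Y\in\Rb^{L\times R}$ with $L>K$. The strongly rank-revealing QR
factorization (SRRQR) of \citet{gu1996}, with parameter $2$, selects $K$ linearly
independent columns $\Y_{:\jb}$. When it stops, no exchange of one selected column
for another column of $\Y$ multiplies $\vol(\Y_{:\jb})$ by more than $2$. The ID
is $\Y\approx\Y_{:\jb}\Pm$, where $\Pm=\Y_{:\jb}^\dagger\Y\in\Rb^{K\times R}$ holds
the least squares coefficients. If $\Y$ has rank less than $K$, we stop at that
rank and add arbitrary further indices to $\jb$, using each added column only to
represent itself.

\begin{fact}[\citealp{gu1996,martinsson2011}]\label{fact:id}
The ID computed by SRRQR satisfies
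(i)~$\Pm_{:\jb}=\Id$,
(ii)~$|p_{kr}|\le2$ for all $k,r$,
(iii)~$\|\Pm\|\le\rho$,
(iv)~$\sigma_{\min}(\Pm)\ge1$, and
(v)~$\|\Y-\Y_{:\jb}\Pm\|\le\rho\,\sigma_{K+1}(\Y)$.
\end{fact}

This fact involves no sketching, and \citet{malik2020} take it as given. We
include a proof in Section~\ref{sec:proof-fact}.

We use it through the projector $\W=\Id-\Id_{:\jb}\Pm\in\Rb^{R\times R}$. For
\emph{every} matrix $\A$ with $R$ columns, $\A\W=\A-\A_{:\jb}\Pm$ is the error made
by applying $\jb$ and $\Pm$ to $\A$. If the columns are ordered so that $\jb=[K]$,
then
\[
\Pm=\begin{bmatrix}\Id&\Z\end{bmatrix},\qquad
\W=\begin{bmatrix}\mathbf 0&-\Z\\ \mathbf 0&\Id\end{bmatrix},
\]
so $\|\W\|^2=1+\|\Z\|^2=\|\Pm\|^2$. Hence
\begin{equation}\label{eq:W}
\|\W\|\le\rho\qquad\text{and}\qquad\|\Y\W\|\le\rho\,\sigma_{K+1}(\Y).
\end{equation}

\subsubsection{Tensor Interpolative Decomposition}

Let $\Xe=\sum_{r=1}^R\lambda_r\Xe^{(r)}$ be a tensor of size
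$I_1\times\cdots\times I_N$ in CP format, so that each $\Xe^{(r)}$ has rank one.
Put $\tilde I=I_1\cdots I_N$, and let $\M\in\Rb^{\tilde I\times R}$ have columns
$\lambda_r\operatorname{vec}(\Xe^{(r)})$. \citet{biagioni2015} turn an ID
$\M\approx\M_{:\jb}\Pm$ into the $K$-term approximation
\begin{equation}\label{eq:Xhat}
\hat\Xe=\sum_{k=1}^K\Big(\lambda_{j_k}\sum_{r=1}^Rp_{kr}\Big)\Xe^{(j_k)}.
\end{equation}

\subsection{Basics of \CS{}}

Given maps $h:[I]\to[L]$ and $s:[I]\to\{+1,-1\}$, let $\Sm\in\Rb^{L\times I}$ be the
matrix whose $i$th column has the entry $s(i)$ in row $h(i)$ and zeros elsewhere.
Then $\|\Sm\|^2\le\|\Sm\|_\Fro^2=I$. The matrix $\Sm^\top\Sm$ has unit diagonal, and
its off-diagonal entries are
\begin{equation}\label{eq:xi}
\xi_{ii'}=s(i)\,s(i')\,\mathbf 1\{h(i)=h(i')\}.
\end{equation}
We call $\Sm$ a \CS{} when all the values $h(i)$ and $s(i)$ are independent and
uniform \citep{charikar2004,clarkson2017}.

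A \TS{} $\T\in\Rb^{L\times\tilde I}$ \citep{pagh2013,avron2014} has the same form,
with columns indexed by tuples $i=(i_1,\ldots,i_N)$. It uses
$h(i)\equiv\sum_nh_n(i_n)\pmod L$ and $s(i)=\prod_ns_n(i_n)$, where the pairs
$(h_n,s_n)$ are those of $N$ independent \CS{} matrices.

\section{Other Related Work}

The proofs of \citet{woolfe2008}, \citet{martinsson2011} and \citet{malik2020}
share a plan. They build a matrix $\X$ from a pseudoinverse, bound $\|\X\|$ and
$\|\X\Sm\A-\A\|$ by a block calculation with the SVD, and then apply a lemma that
turns these two bounds into a bound on the ID error. Our first proof keeps two of
their ideas: splitting $\A$ at rank $K$, and bounding $\|\Sm\|$ crudely. It needs
neither $\X$ nor the statements that serve to construct and use it. Our second
proof also does without the splitting and the bound on $\|\Sm\|$.

Expressing an interpolation error through an oblique projector is a standard
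device; see \citet{sorensen2016} and \citet{dong2023}. The latter paper selects as
many columns as the sketch has rows, so that $\Y\W=\mathbf 0$. Here $L>K^2$, and
$\Y\W$ is in general nonzero. \citet{grigori2025} and \citet{zhang2025} analyze
pivoting on a sketch by assuming that it embeds subspaces spanned by columns of the
input. Our first proof needs only the span of $K$ singular vectors.

The second moment bounds in Lemmas~\ref{lem:cs} and~\ref{lem:ts} are not new. The
first underlies the analyses of \citet{nelson2013} and \citet{meng2013}. The second
is due, with $2+3^N$ in place of $3^N$, to \citet{avron2014}, and our proof uses
ideas of \citet{braverman2010} and \citet{pham2025}. Fact~\ref{fact:id} is proved by
a variant of the volume arguments of \citet{hong1992} and \citet{gu1996}.

The comparison of regularized Gram matrices in our second proof, with the
regularization set by the tail of the spectrum, comes from \citet{cohen2016},
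\citet{cohen2017} and \citet{avron2017}. \citet{chenakkod2026} use it to analyze
range finders. \citet{hampton2018} transfer an ID between two matrices under a Gram
matrix inequality, by way of a reconstruction operator. We have not found either of
our two proofs of the ID bound in the literature.

\section{Matrix ID Using CountSketch}

Algorithm~\ref{alg:matrix} is the method of \citet{malik2020}.
Proposition~\ref{prop:main} contains their main theorem, as
Remark~\ref{rem:compare} explains. It is proved in Section~\ref{sec:proof-1}.

\begin{algorithm}[htb]
\caption{\CS{} matrix ID \citep{malik2020}}\label{alg:matrix}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\A\in\Rb^{I\times R}$ and integers $K<R$ and $L$
\STATE Form $\Y=\Sm\A$, where $\Sm\in\Rb^{L\times I}$ is a \CS{}
\STATE Compute the rank-$K$ ID $\Y\approx\Y_{:\jb}\Pm$ by SRRQR
\STATE {\bfseries Output:} $\jb$ and $\Pm$
\end{algorithmic}
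\end{algorithm}

\begin{proposition}[\CS{} matrix ID]\label{prop:main}
Let $\alpha,\beta>1$ and suppose that
\begin{equation}\label{eq:cond}
\Big(\frac{\alpha}{\alpha-1}\Big)^2\beta(K^2+K)\le L<I.
\end{equation}
Then the matrix $\Pm$ returned by Algorithm~\ref{alg:matrix} has properties
\textup{(i)--(iv)} of Fact~\ref{fact:id}, and with probability at least $1-1/\beta$,
\begin{equation}\label{eq:main}
\|\A_{:\jb}\Pm-\A\|\le\sigma_{K+1}(\A)\,\rho\sqrt{4\alpha I+1}.
\end{equation}
\end{proposition}

\begin{remark}\label{rem:compare}
Under \eqref{eq:cond}, and with the same probability,
\citet[Section~7.1]{malik2020} prove
\begin{equation}\label{eq:MB}
\|\A_{:\jb}\Pm-\A\|\le\sigma_{K+1}(\A)\big((\rho+1)\sqrt{\alpha I+1}+\rho\sqrt{\alpha I}\big).
\end{equation}
Since $\sqrt{4a+1}\le\sqrt{a+1}+\sqrt a$ for $a\ge0$, the bound \eqref{eq:main}
implies \eqref{eq:MB} for all values of the parameters. Their Proposition~1 is the
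case $\alpha=4$, for which \eqref{eq:cond} follows from
\begin{equation}\label{eq:cond2}
2\beta(K^2+K)\le L<I.
\end{equation}
There they abbreviate \eqref{eq:MB} as $\lesssim2\sigma_{K+1}(\A)\sqrt{KIR}$. The
symbol $\lesssim$ absorbs a constant, because the right side of \eqref{eq:MB} is
asymptotic to $8\sigma_{K+1}(\A)\sqrt{KIR}$ for large $I$ and $R/K$. Our argument
also shows that the abbreviated bound holds with $\le$ in place of $\lesssim$ once
$L\ge175$, which \eqref{eq:cond2} guarantees for $K\ge9$; see
Section~\ref{sec:proof-remarks}.
\end{remark}

\begin{remark}\label{rem:modified}
\citet{malik2020} also consider a \CS{} whose hash values are a uniformly random
permutation of $1,\ldots,L$ together with $I-L$ independent uniform values. For this
sketch, Proposition~\ref{prop:main} holds with the left side of \eqref{eq:cond}
multiplied by $\theta=1-\frac{L(L-1)}{I(I-1)}$. This recovers their Proposition~4;
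see Section~\ref{sec:proof-remarks}.
\end{remark}

The growth of \eqref{eq:main} with $I$ is not intrinsic. The next result, proved in
Section~\ref{sec:proof-2}, removes it at the same sketch size.

\begin{proposition}\label{prop:free}
Suppose that \eqref{eq:cond2} holds with $\beta>1$, and let
$\mu=\frac5K\sum_{i>K}\sigma_i(\A)^2$. With probability at least $1-1/\beta$, the
output of Algorithm~\ref{alg:matrix} satisfies
\begin{equation}\label{eq:free}
\|\A_{:\jb}\Pm-\A\|\le\rho\sqrt{13\big(\sigma_{K+1}(\A)^2+\mu\big)}
\le17\,\sigma_{K+1}(\A)\sqrt{R\min(I,R)}.
\end{equation}
\end{proposition}

Up to a constant, this improves on $\sigma_{K+1}(\A)\sqrt{KIR}$ by a factor
$\sqrt{K\max(1,I/R)}$.

\section{Extending the Results to Tensor ID}

The tensor algorithm of \citet{malik2020} computes the ID of $\T\M$ by SRRQR, where
$\T$ is a \TS{}, and returns the tensor $\hat\Xe$ in \eqref{eq:Xhat}. The following
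result is proved in Section~\ref{sec:proof-3}.

\begin{proposition}[\TS{} tensor ID]\label{prop:tensor}
Let $\alpha,\beta>1$ and $L<\tilde I$. Each of the following bounds holds with
probability at least $1-1/\beta$:
\begin{align*}
\|\hat\Xe-\Xe\|_\Fro&\le\sigma_{K+1}(\M)\sqrt R\,\rho\sqrt{4\alpha\tilde I+1}
&&\text{if }L\ge\big(\tfrac{\alpha}{\alpha-1}\big)^23^N\beta K^2,\\
\|\hat\Xe-\Xe\|_\Fro&\le17\,\sigma_{K+1}(\M)\,R^{3/2}
&&\text{if }L\ge2\cdot3^N\beta K^2.
\end{align*}
\end{proposition}

Proposition~2 of \citet{malik2020} assumes $L\ge2(2+3^N)\beta K^2$. Its bound is $R$
times the right side of \eqref{eq:MB} for $\M$, which is of order
$\sigma_{K+1}(\M)R^{3/2}\sqrt{K\tilde I}$. Our first bound implies theirs and saves a
factor $\sqrt R$. The second does not involve $\tilde I$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proof-1}

\begin{lemma}\label{lem:cs}
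Let $\Sm$ be a \CS{}, let $\X$ be a fixed matrix with $I$ rows, and put
$\E=\X^\top(\Sm^\top\Sm-\Id)\X$. For every $\varepsilon>0$,
\[
\Pb(\|\E\|>\varepsilon)\le\frac{\|\X\|_\Fro^4+\|\X^\top\X\|_\Fro^2}{\varepsilon^2L}.
\]
\end{lemma}

\begin{proof}
Let $\xb_i^\top$ be the rows of $\X$. By \eqref{eq:xi},
$\E=\sum_{i<i'}\xi_{ii'}(\xb_i\xb_{i'}^\top+\xb_{i'}\xb_i^\top)$. Each $\xi_{ii'}$ has
second moment $1/L$. The product of two different ones has mean zero, since some
sign occurs in it exactly once. Therefore
\[
\Eb\|\E\|_\Fro^2=\frac1L\sum_{i\ne i'}\big(\|\xb_i\|^2\|\xb_{i'}\|^2+\langle\xb_i,\xb_{i'}\rangle^2\big)
\le\frac{\|\X\|_\Fro^4+\|\X^\top\X\|_\Fro^2}{L},
\]
and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Properties (i)--(iv) are part of Fact~\ref{fact:id}. Let $\U$ hold $K$ leading left
singular vectors of $\A$, and write $\A=\U\C+\B$ with $\U^\top\B=\mathbf 0$ and
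$\|\B\|=\sigma_{K+1}(\A)$. Apply Lemma~\ref{lem:cs} with $\X=\U$ and
$\varepsilon=1-1/\alpha$. The numerator there is $K^2+K$, so by \eqref{eq:cond}, with
probability at least $1-1/\beta$,
\[
\|\cb\|^2\le\alpha\|\Sm\U\cb\|^2\qquad\text{for all }\cb\in\Rb^K.
\]
Assume that this holds. The matrix $\Y-\Sm\B=\Sm\U\C$ has rank at most $K$, so
$\sigma_{K+1}(\Y)\le\|\Sm\B\|$. Then \eqref{eq:W} gives
\[
\|\C\W\|\le\sqrt\alpha\,\|\Y\W-\Sm\B\W\|\le2\sqrt\alpha\,\rho\,\|\Sm\B\|.
\]
As $\U\C$ and $\B$ have orthogonal ranges,
\begin{equation}\label{eq:last}
\|\A\W\|^2\le\|\C\W\|^2+\|\B\W\|^2\le\rho^2\big(4\alpha\|\Sm\|^2+1\big)\sigma_{K+1}(\A)^2.
\end{equation}
Since $\A\W=\A-\A_{:\jb}\Pm$ and $\|\Sm\|^2\le I$, this is \eqref{eq:main}.
\end{proof}

This completes the proof of the main theorem from Fact~\ref{fact:id}.
Sections~\ref{sec:proof-2}--\ref{sec:proof-3} treat the extensions, and
Section~\ref{sec:proof-fact} proves the fact.

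\subsection{Proof of Proposition~\ref{prop:free}}\label{sec:proof-2}

\begin{proof}
Write $\sigma_i=\sigma_i(\A)$ and $\G=\A^\top\A+\mu\Id$. Let $\X$ be obtained from the
SVD of $\A$ by replacing each nonzero $\sigma_i$ with
$\sigma_i/\sqrt{\sigma_i^2+\mu}$. Then $\A=\X\G^{1/2}$ and $\|\X\|\le1$. The first $K$
singular values contribute at most $K$ to $\|\X\|_\Fro^2$, and by the choice of $\mu$
the others contribute at most $K/5$. The numerator in Lemma~\ref{lem:cs} is thus at
most $(6/5)^2(K^2+K)$. Since $(6/5)^2(7/6)^2<2$, condition \eqref{eq:cond2} gives
$\|\E\|\le6/7$ with probability at least $1-1/\beta$. In that case, because
$\Y^\top\Y-\A^\top\A=\G^{1/2}\E\G^{1/2}$,
\[
\tfrac17\G\preceq\Y^\top\Y+\mu\Id\preceq\tfrac{13}7\G.
\]
We use the lower bound, then \eqref{eq:W}, and then the upper bound for the $(K+1)$st
largest eigenvalue:
\[
\|\A\W\|^2\le7\big(\|\Y\W\|^2+\mu\|\W\|^2\big)
\le7\rho^2\big(\sigma_{K+1}(\Y)^2+\mu\big)
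\le13\rho^2\big(\sigma_{K+1}^2+\mu\big).
\]
The second inequality in \eqref{eq:free} follows from $\rho^2\le4KR$ and
$\sigma_{K+1}^2+\mu\le5\sigma_{K+1}^2\min(I,R)/K$.
\end{proof}

\subsection{Proofs of the Claims in Remarks~\ref{rem:compare} and~\ref{rem:modified}}
\label{sec:proof-remarks}

For Remark~\ref{rem:compare}, assume \eqref{eq:cond2} and $L\ge175$. With $\alpha=4$,
Lemma~\ref{lem:cs} shows that \eqref{eq:last} fails with probability at most
$8/(9\beta)$. The matrix $\Sm\Sm^\top$ is diagonal, so $\|\Sm\|^2$ is the largest number
of indices with a common hash value. For $t=\lceil I/16\rceil$,
\[
\Pb(\|\Sm\|^2\ge t)\le L\binom ItL^{-t}\le L\Big(\frac{16e}L\Big)^t
\le L\,4^{-L/16}\le\frac4{9L}\le\frac1{9\beta}.
\]
Outside these two events $16\|\Sm\|^2+1\le I$, and \eqref{eq:last} gives
$\|\A\W\|\le2\sigma_{K+1}(\A)\sqrt{KIR}$.

For Remark~\ref{rem:modified}, consider two distinct indices. With probability
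$1-\theta$ both receive one of the $L$ prescribed hash values, and then they cannot
collide. Otherwise they collide with probability $1/L$. So $\Eb\,\xi_{ii'}^2=\theta/L$,
and the bound in Lemma~\ref{lem:cs} is multiplied by $\theta$. The weakened condition
still implies $L>K$, since $\theta\ge2/(L+1)$. The rest of the proof is unchanged.
\qed

\subsection{Proof of Proposition~\ref{prop:tensor}}\label{sec:proof-3}

\begin{lemma}\label{lem:ts}
For a \TS{}, Lemma~\ref{lem:cs} holds with the numerator $3^N\|\X\|_\Fro^4$.
\end{lemma}

\begin{proof}
Put $a_i=\|\xb_i\|$. By \eqref{eq:xi},
\[
\Eb\|\E\|_\Fro^2=\sum_{i\ne i'}\sum_{m\ne m'}
\Eb[s(i)s(i')s(m)s(m')]\;\Pb\big(h(i)=h(i'),\,h(m)=h(m')\big)\,
\langle\xb_i,\xb_m\rangle\langle\xb_{i'},\xb_{m'}\rangle.
\]
The expectation of the signs is $0$ or $1$. The probability is at most $1/L$, because
$i$ and $i'$ differ in some mode, which makes $h(i)-h(i')$ uniform modulo $L$. The
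product of the inner products is at most $a_ia_{i'}a_ma_{m'}$. Hence
\[
\Eb\|\E\|_\Fro^2\le\frac1L\,\Eb\Big(\sum_ia_is(i)\Big)^4
\le\frac{3^N}L\Big(\sum_ia_i^2\Big)^2=\frac{3^N}L\|\X\|_\Fro^4.
\]
The second inequality follows by induction from the trivial case $N=0$. Indeed, write
$\sum_ia_is(i)=\sum_ts_N(t)g_t$, where the $g_t$ are sums of the same kind over the
first $N-1$ modes. Averaging over $s_N$ and applying the Cauchy--Schwarz inequality
gives
\[
\Eb\Big(\sum_ts_N(t)g_t\Big)^4\le3\sum_{t,t'}\Eb[g_t^2g_{t'}^2]
\le3\Big(\sum_t\big(\Eb\,g_t^4\big)^{1/2}\Big)^2.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
The proofs of Propositions~\ref{prop:main} and~\ref{prop:free} use the sketch only
through Lemma~\ref{lem:cs} and the bound $\|\Sm\|^2\le I$. By Lemma~\ref{lem:ts}, they
apply to $\T$ and $\M$, with $3^NK^2$ in place of $K^2+K$ and $\tilde I$ in place of
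$I$. Let $\mathbf 1\in\Rb^R$ be the all-ones vector. By \eqref{eq:Xhat},
$\operatorname{vec}(\Xe-\hat\Xe)=\M\W\mathbf 1$. Thus
$\|\hat\Xe-\Xe\|_\Fro\le\sqrt R\,\|\M\W\|$, and both bounds follow.
\end{proof}

\subsection{Proof of Fact~\ref{fact:id}}\label{sec:proof-fact}

\begin{proof}
Suppose first that $\Y$ has rank at least $K$. Order the columns so that
$\Y=[\Y_1\ \ \Y_2]$ with $\Y_1=\Y_{:\jb}$, and write $\Pm=[\Id\ \ \Z]$, which is (i).
Let $V=\vol(\Y_1)>0$, and let $V_k(\yb)$ be the volume of $\Y_1$ with its $k$th column
replaced by $\yb$. This is a constant times the distance from $\yb$ to the span of the
other $K-1$ columns, so $V_k$ is a seminorm. The stopping rule says that
$V_k(\yb)\le2V$ for every column $\yb$ of $\Y$.

The vector $\Y_1\pb_{:r}$ is the orthogonal projection of $\yb_{:r}$ onto the range of
$\Y_1$. Hence $|p_{kr}|V=V_k(\Y_1\pb_{:r})\le V_k(\yb_{:r})\le2V$. This proves (ii), and
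(iii) and (iv) follow from $\Pm\Pm^\top=\Id+\Z\Z^\top$.

For (v), take a unit vector $\vb\in\Rb^{R-K}$, and put $\gamma=\|(\Y_2-\Y_1\Z)\vb\|$ and
$\F=[\Y_1\ \ \Y_2\vb]$. Then $\vol(\F)=\gamma V$. Since $\F$ is $\Y$ times a matrix with
$K+1$ orthonormal columns, there is a unit vector $\zb$ with
$\|\F\zb\|\le\sigma_{K+1}(\Y)$. Replacing the $k$th column of $\F$ by $\F\zb$ multiplies
the volume by $|z_k|$, so
\[
|z_k|\,\gamma V\le\sigma_{K+1}(\Y)\,\vol(\F\text{ without its $k$th column}).
\]
The last volume is $V$ for $k=K+1$. For $k\le K$ it is
$V_k(\Y_2\vb)\le2V\|\vb\|_1\le2V\sqrt{R-K}$. Squaring and summing over $k$ gives
$\gamma\le\rho\,\sigma_{K+1}(\Y)$, and (v) follows by maximizing over $\vb$.

If $\Y$ has rank less than $K$, the argument for (ii) applies at that rank. Properties
(i), (iii) and (iv) follow as before, and $\Y_{:\jb}\Pm=\Y$.
\end{proof}

\section{Conclusion}

The error bound for \CS{} ID does not require reconstructing the matrix from its
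sketch. It follows from the two properties \eqref{eq:W} of the projector $\W$ and one
second moment estimate. Applied to the leading singular vectors, this estimate gives
the theorem of \citet{malik2020} with a slightly smaller bound. Applied to a
regularized version of the whole matrix, it gives bounds for matrix and tensor ID that
do not grow with the number of rows.

\end{document}
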